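# Explosion of Bandwidth in Dynamic Surface Control: Sharp Rates for Polynomial Plants and Performance Recovery by Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic surface control (DSC) replaces the derivatives in a backstepping law by fast filters. This paper determines how fast those filters must be, for strict-feedback plants of order $n$ with unit control coefficients and the standard filter initialization. For $n\le4$, a small common time constant works for every smooth plant. For every $n\ge5$, there is a polynomial plant whose state, started from rest, escapes in finite time for all sufficiently small common time constants. For fixed gains, $n\ge5$ and polynomial plants of even degree $p$, keeping the output error within $\varepsilon$ of its nominal response takes a worst-case bandwidth of exact order $\varepsilon^{-p^{\,n-4}}$ as $\varepsilon\to0$. A hyperbolic cosine nonlinearity forces a tower of exponentials. One saturation at the plant input removes this growth. With it, DSC with a disturbance observer and a single time constant $\mu$ follows the backstepping state trajectory to within $O(\mu\log(1/\mu))$ for all time. This last result holds in every order, from bounded sets of initial states, for smooth positive control coefficients and smooth disturbances with bounded derivatives.

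## I. Introduction

Backstepping [1] differentiates each virtual control in order to build the next one. Dynamic surface control [2] and command filtered backstepping [3] avoid this "explosion of complexity" by taking the derivative from a low-pass filter; see [4] for a survey. The resulting controller is useful only if the filter bandwidth it requires can be implemented.

Swaroop et al. [2] obtain semiglobal stability by choosing the design parameters stage by stage. Later work treats the filter parameter as a singular perturbation [3], [5]. Rayguru and Kar [6] ask for the largest common filter parameter with which DSC recovers the performance of backstepping, and propose higher control gains as a substitute for faster filters. Their analysis assumes bounds on compact sets that contain the filter states. Other designs assume bounded nonlinearities [7]. To our knowledge, the bandwidth actually needed has not been determined for nonlinear plants of general order.

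The difficulty is that each virtual control contains the derivative of the previous filter, and hence the inverse of its time constant $\mu$. The standard initialization starts this derivative at zero. As it settles, the third state moves by order one in time $\mu$, and the fourth state peaks at order $1/\mu$. Every later stage applies its nonlinearity to that peak. We prove three results, the first two for unit control coefficients and the standard initialization.

1. From order five on, a common filter parameter can cause finite escape for all small $\mu$, even with gains as large as $O(1/\mu)$ (Theorem 1). Thus the rule "take $\mu$ small enough" is not valid for all smooth plants.
2. For fixed gains and polynomial plants of even degree $p$, accuracy $\varepsilon$ requires in the worst case a time constant of order $\varepsilon^{p^{\,j-4}}$ in the $j$th filter, $j\ge4$. This tuning also suffices (Theorem 2).
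3. With a saturated input, one filter parameter recovers the full backstepping trajectory semiglobally in every order, including under smooth unmatched disturbances with bounded derivatives (Theorem 3).

That high-gain peaking can destroy nonlinear stability is known from [8], [9]. Saturation as a remedy comes from the theory of high-gain observers [10], [11], and Theorem 3 adapts that idea. Our lower bounds use the test function method for blow-up [12]. The main new ingredient is a closed-loop identity for DSC with nonnegative coefficients, which lets this method treat all choices of the time constants at once.

Throughout, $D=d/dt$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time, on the filter parameters or on $\varepsilon$.

### A. Prerequisites

**Lemma 1:** Let $0<\tau\le T$ and $\theta(t)=e^{-t/(2T)}$. If $\tau\dot v+v=\psi$ and $|\psi|\le c'+c''\theta$ on an interval starting at $0$, then on that interval
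$$|v|\le c'+(2c''+|v(0)|)\theta .$$

**Proof:** Use variation of constants, together with $e^{-t/\tau}\le\theta(t)$ and
$$\tau^{-1}\int_0^te^{-(t-s)/\tau}\theta(s)\,ds\le\frac{\theta(t)}{1-\tau/(2T)}\le 2\theta(t).\qquad\diamond$$

Let $n$ be the plant order and put $N=4n$. For $T>0$ and $\sigma=1/T$, define the weighted mean and norm
$$\langle v\rangle_T=(N+1)\sigma\int_0^T(1-\sigma t)^Nv(t)\,dt,\qquad \|v\|_T=\langle v^2\rangle_T^{1/2}.$$
Suppose $v$ is continuous, vanishes for $t\le0$, and is defined slightly beyond $T$. For $m\le 2n$, the distribution $D^mv$ acts on the $C^{N-1}$ function $(N+1)\sigma(1-\sigma t)_+^N$, giving
$$\langle D^mv\rangle_T=\frac{N!\,\sigma^m}{(N-m)!}\,(N+1)\sigma\int_0^T(1-\sigma t)^{N-m}v(t)\,dt. \tag{1}$$
Distributional identities between such terms can therefore be averaged.

**Lemma 2:** Let $v$ be as above, and let $Q$ be a polynomial of degree at most $2n$ with nonnegative coefficients. Put $C_0=N^{2n}\sqrt{N+1}$.

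(a) If $v\ge0$, then $\langle Q(D)v\rangle_T\ge Q(\sigma)\langle v\rangle_T$.

(b) For every such $v$, $|\langle Q(D)v\rangle_T|\le C_0Q(\sigma)\|v\|_T$.

(c) If $v\ge0$ is defined on $[0,1]$ and $T\le1$, then $\langle v\rangle_1\ge T\langle v\rangle_T$.

**Proof:** Part (a) follows from (1), since $0\le1-\sigma t\le1$ on $[0,T]$. For (b), write $(1-\sigma t)^{N-m}=(1-\sigma t)^{N/2-m}(1-\sigma t)^{N/2}$. The first factor is at most one, and the Cauchy–Schwarz inequality gives the bound. For (c), use $1-t\ge1-\sigma t$. $\diamond$

## II. System Description

Consider the strict-feedback system
$$\dot x_i=f_i(x_1,\dots,x_i)+b_i(x_1,\dots,x_i)\,x_{i+1}+d_i(t),\qquad 1\le i\le n, \tag{2}$$
where $n\ge2$ and $x_{n+1}=u$ is the input. The known functions $f_i$ and $b_i>0$ are smooth. The output $x_1$ is to follow a reference $r(t)$.

*Assumption 1:* The reference $r$ and the disturbances $d_i$ are smooth on $[0,\infty)$. They and each of their derivatives are bounded.

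### A. Backstepping Design

Fix gains $k_i>0$ and $\gamma\in\{0,1\}$. The choice $\gamma=1$ keeps the cross terms, as in [1], [6], and $\gamma=0$ omits them, as in [2]. Terms with index zero are absent. The ideal controller knows the disturbances and is defined by $\bar\alpha_1=r$, $\bar z_i=x_i-\bar\alpha_i$ and
$$\bar\alpha_{i+1}=\frac{-f_i-k_i\bar z_i-\gamma b_{i-1}\bar z_{i-1}+D\bar\alpha_i-d_i}{b_i},\qquad \bar u=\bar\alpha_{n+1}. \tag{3}$$
Here $D\bar\alpha_i$ is computed analytically along (2), so $\bar\alpha_i$ is a function of $(t,x_1,\dots,x_{i-1})$. For any input $u$,
$$\dot{\bar z}=A(x)\bar z+(0,\dots,0,\,b_n(u-\bar u))^{\mathsf T}. \tag{4}$$
The matrix $A(x)$ is tridiagonal, with $A_{ii}=-k_i$, $A_{i,i+1}=b_i$ and $A_{i+1,i}=-\gamma b_i$.

The map $x\mapsto\bar z$ is triangular. By Assumption 1, it and its inverse are bounded and Lipschitz on bounded sets, uniformly in $t$.

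## III. Dynamic Surface Control

DSC replaces each virtual control by a filter output $w_i$. With $w_1=r$ and $z_i=x_i-w_i$, the law is
$$\alpha_{i+1}=\frac{-f_i-k_iz_i-\gamma b_{i-1}z_{i-1}+\dot w_i-\hat d_i}{b_i},\qquad u=\alpha_{n+1}, \tag{5}$$
$$\mu_j\dot w_j=\alpha_j-w_j,\qquad w_j(0)=\alpha_j(0),\qquad 2\le j\le n. \tag{6}$$
Here $\mu_j\in(0,1]$, and $\hat d_i$ is an estimate of $d_i$. We write
$$\mu=\max_j\mu_j,\qquad K=\max_ik_i,$$
and call $\max_j1/\mu_j$ the *bandwidth*. The initialization gives $\dot w_j(0)=0$ for $j\ge2$. Consequently $w(0)$ and $z(0)$ do not depend on the $\mu_j$.

### A. High Gain Disturbance Observer

When disturbances are present, we use an observer of the type considered in [6]:
$$\hat d_i=\xi_i+x_i/\mu,\qquad \mu\dot\xi_i=-\hat d_i-f_i-b_ix_{i+1},\qquad \hat d_i(0)=0 .$$
Its error $\tilde d_i=d_i-\hat d_i$ satisfies
$$\mu\dot{\tilde d}_i+\tilde d_i=\mu\dot d_i. \tag{7}$$

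## IV. Problem Description

Performance recovery can be understood in two ways. In the sense of [6], the errors $z$ should stay close to the solution $z_r$ of the nominal error system with $z_r(0)=z(0)$. In the stronger sense, the plant state should stay close to the backstepping trajectory with the same $x(0)$. Subsection A finds the bandwidth needed for the first property, measured at the output. Subsection B achieves the second.

### A. Performance Recovery Without Disturbance Observer

In this subsection $b_i=1$ and $d_i=\hat d_i=0$. The matrix $A$ is then constant and Hurwitz. Equations (2), (5) and (6) give
$$\dot z=Az-\dot y,\qquad y=(\mu_2w_2,\dots,\mu_nw_n,0)^{\mathsf T}, \tag{8}$$
and the nominal response is $z_r(t)=e^{At}z(0)$.

The lower bounds concern the following plant of order $n\ge5$:
$$\dot x_i=x_{i+1}\ \ (i=1,2,3),\qquad \dot x_i=g(x_i)+x_{i+1}\ \ (4\le i\le n-1),\qquad \dot x_n=u. \tag{9}$$
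We use the two references
$$r_+(t)=a(1-\cos t),\qquad r_-(t)=-(1-\cos t)^n .$$

*Assumption 2:* We have $g(x)=G(x^2)$, where $G$ is smooth, convex and nondecreasing on $[0,\infty)$, with $G(0)=0$. The amplitude $a>0$ satisfies
$$a\lim_{x\to\infty}g(x)/x^2>a_0,$$
where $a_0=a_0(n)$ is fixed in the proof of Lemma 4.

The limit exists in $[0,\infty]$, because $g(x)/x^2$ is nondecreasing for $x>0$. Every $a>0$ is allowed for $g(x)=x^p$ with even $p\ge4$, and for $g(x)=\cosh x-1$. For $g(x)=x^2$, we need $a>a_0$.

Put $h=g/2$, and let $h_m$ be its $m$-fold iterate, with $h_0(Y)=Y$. Both $h_m(Y)$ and $h_m(Y)/Y$ are nondecreasing for $Y>0$.

A solution is *from rest* if $x(0)=0$. For either reference, this implies $w(0)=z(0)=0$ and $z_r\equiv0$.

Define the polynomials $q_j(s)=1+\mu_js$ and
$$P_{n+1}=1,\qquad P_n=s+k_n,\qquad P_i=(s+k_i)P_{i+1}+\gamma q_{i+1}P_{i+2}\quad(i<n),$$
$$L_j=(q_j-1)\,q_2\cdots q_{j-1}\,P_j,\qquad S=\sum_{j=2}^ns^{j-1}L_j,\qquad R_i=\sum_{j=i+1}^ns^{j-1-i}L_j .$$
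All of them have nonnegative coefficients. The polynomials $s^3P_1$, $S$ and $s^3R_i$ with $i\ge4$ have degree at most $2n$.

**Lemma 3:** Extend a solution of (9), (5), (6) from rest, and its reference $r=r_\pm$, by zero to $t<0$. Then, in the sense of distributions,
$$P_1(D)z_1+S(D)x_1=\sum_{i=4}^{n-1}R_i(D)\,g(x_i). \tag{10}$$
Moreover, if $\mu\le T\le1$, $\sigma=1/T$ and $\kappa=3+KT$, then
$$S(\sigma)\le2^{n-1}\mu\sigma P_1(\sigma),\qquad L_j(\sigma)\ge\mu_j\sigma^{2-j}\kappa^{1-j}P_1(\sigma). \tag{11}$$

**Proof:** The extended signals are continuous at zero, so their differential equations hold across $t=0$. Substituting $w_j=x_j-z_j$ in (8) gives
$$(D+k_i)z_i+\gamma z_{i-1}-q_{i+1}(D)z_{i+1}=-(q_{i+1}(D)-1)x_{i+1},\qquad i<n,$$
and $(D+k_n)z_n+\gamma z_{n-1}=0$.

Apply $(q_2\cdots q_iP_{i+1})(D)$ to the $i$th equation and sum over $i$. By the recursion for $P_i$, the terms in $z_2,\dots,z_n$ cancel, leaving
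$$P_1(D)z_1+\sum_{j=2}^nL_j(D)x_j=0 .$$
The plant equations give $x_j=D^{j-1}x_1-\sum_{i=4}^{j-1}D^{j-1-i}g(x_i)$. This proves (10).

At $s=\sigma\ge1$ we have $1\le q_j\le2$ and $P_i\ge\sigma P_{i+1}$. Hence
$$P_i\le(\sigma+K+2/\sigma)P_{i+1}\le\kappa\sigma P_{i+1},$$
so that $\sigma^{j-1}P_j\le P_1\le(\kappa\sigma)^{j-1}P_j$. Also $\mu_j\sigma P_j\le L_j\le2^{j-2}\mu_j\sigma P_j$. These inequalities give (11). $\diamond$

**Lemma 4:** Let Assumption 2 hold. There are $c_1,C_1>0$ depending only on $n$, and $T_0\in(0,1]$ depending only on $n,g,a$, with the following property. If $\mu\le T\le T_0$ and the solution from rest with $r=r_+$ exists on $[0,T]$, then for $5\le j\le n$,
$$\|x_4\|_T\ge c_1a/T, \tag{12}$$
$$\mu_j\langle g(x_{j-1})\rangle_T\le C_1\kappa^{j-1}T^{5-j}\|x_4\|_T, \tag{13}$$
$$\langle g(x_{j-1})\rangle_T\ge h_{j-4}(\|x_4\|_T). \tag{14}$$

**Proof:** Substitute $z_1=x_1-r_+$ in (10) and apply $D^3$. Since $D^3x_1=x_4$,
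$$(P_1+S)(D)x_4=D^3P_1(D)r_++\sum_iD^3R_i(D)g(x_i).$$
The signals $r_+$ and $g(x_i)$ are nonnegative. Apply Lemma 2(b) on the left and Lemma 2(a) on the right. By (11), this gives
$$2^nC_0P_1(\sigma)\|x_4\|_T\ge\sigma^3P_1(\sigma)\langle r_+\rangle_T+\sigma^3\sum_iR_i(\sigma)\langle g(x_i)\rangle_T .$$

On $[0,1]$ we have $1-\cos t\ge t^2/3$. Thus $\langle r_+\rangle_T\ge caT^2$ with $c=c(n)$, and the first term on the right yields (12). Keeping instead the term $i=j-1$, and using $R_{j-1}(\sigma)\ge L_j(\sigma)$ and (11), yields (13).

For $4\le i\le n-1$, average the equation $g(x_i)=Dx_i-x_{i+1}$. Jensen's inequality for $G$ and Lemma 2(b) give
$$g(\|x_i\|_T)\le\langle g(x_i)\rangle_T\le C_0\sigma\|x_i\|_T+\|x_{i+1}\|_T. \tag{15}$$
Set $a_0=2C_0/c_1$. By Assumption 2, we can choose $T_0$ so that, whenever $T\le T_0$ and $Y\ge c_1a\sigma$,
$$g(Y)\ge(a_0/a)Y^2\ge2C_0\sigma Y .$$
If $\|x_i\|_T\ge c_1a\sigma$, then (15) implies $\|x_{i+1}\|_T\ge h(\|x_i\|_T)\ge\|x_i\|_T$. Induction from (12) gives $\|x_{j-1}\|_T\ge h_{j-5}(\|x_4\|_T)$. The first inequality in (15) now proves (14). $\diamond$

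**Theorem 1:** Consider (9) under the law (5), (6), with Assumption 2, arbitrary positive gains and $\mu\le T_0$. If the solution from rest with $r=r_+$ exists on $[0,\mu]$, then
$$\mu_j\le C_1(3+K\mu)^{j-1}\mu^{5-j}\frac{Y}{h_{j-4}(Y)},\qquad Y=\frac{c_1a}{\mu},\quad 5\le j\le n. \tag{16}$$

In particular, suppose $g(x)/x^2\to\infty$. For all $a,\Lambda>0$ there is $\mu^*>0$ such that, whenever
$$\mu_2=\dots=\mu_n=\mu\le\mu^*\quad\text{and}\quad K\le\Lambda/\mu,$$
the plant state escapes to infinity no later than $t=\mu$.

**Proof:** Take $T=\mu$ and combine (13) with (14). Inequality (12) and the monotonicity of $h_m(Y)/Y$ then give (16).

For a common time constant, (16) with $j=5$ implies
$$h(Y)/Y^2\le C_1(3+\Lambda)^4/(c_1a).$$
This is false for small $\mu$, so the solution does not exist on all of $[0,\mu]$. The filters form a linear system driven by functions of $(t,x)$, so they cannot escape while $x$ stays bounded. Hence $x$ escapes. $\diamond$

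**Remark 1:** Larger gains cannot bring the cost down to a fixed power of $1/\mu$ for all orders. For $g(x)=x^p$, (16) reads
$$\mu_n\le C(3+K\mu)^{n-1}\mu^{\,p^{n-4}-n+4}. \tag{17}$$
Put $\Omega=\max(K,1/\mu_n)$. Then $3+K\mu\le4\Omega\mu$, and therefore
$$\Omega\ge c\,\mu^{-(p^{n-4}+3)/n}.$$
This much is needed merely for the solution to exist.

The main result gives the exact order of each time constant. For an integer $p\ge2$, put
$$\nu_j=p^{\max(j-4,\,0)} .$$

**Theorem 2:** Fix the gains, let $b_i=1$ and $d_i=\hat d_i=0$, and use the law (5), (6).

(a) *Necessity.* Consider (9) with Assumption 2. There are $c,C,\varepsilon_0>0$ with the following property. Suppose $\varepsilon\le\varepsilon_0$, and the solutions from rest for both $r_+$ and $r_-$ exist on $[0,1]$ and satisfy $|x_1-r|\le\varepsilon$ there. Then $\mu\le C\varepsilon$ and
$$\mu_j\le\frac{C}{h_{j-4}(c/\varepsilon)},\qquad 5\le j\le n. \tag{18}$$
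For $g(x)=x^p$ with $p$ even, it follows that $\mu_j\le C\varepsilon^{\nu_j}$ for every $j$.

(b) *Sufficiency.* Suppose that either $n\le4$, or $f_1,\dots,f_{n-1}$ are polynomials of degree at most $p$. Let $r$ satisfy Assumption 1, and let $R_0>0$. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and
$$\mu_j=\varepsilon^{\nu_j},\qquad 2\le j\le n,$$
every solution with $|x(0)|\le R_0$ is defined and bounded on $[0,\infty)$ and satisfies
$$|z_1-z_{r,1}|\le C\varepsilon,\qquad |z-z_r|\le C\big(\varepsilon+e^{-t/(2\varepsilon)}\big). \tag{19}$$

**Proof of (a):** Substituting $x_1=z_1+r$ in (10) gives
$$(P_1+S)(D)z_1=S(D)(-r)+\sum_iR_i(D)g(x_i). \tag{20}$$
We average with $T=1$. By Lemma 2(b) and (11), the mean of the left side has modulus at most $2^nC_0P_1(1)\varepsilon$.

First take $r=r_-$. Every signal on the right of (20) is nonnegative, so Lemma 2(a) gives
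$$L_j(1)\langle-r_-\rangle_1\le S(1)\langle -r_-\rangle_1\le2^nC_0P_1(1)\varepsilon .$$
By (11), $\mu\le C_2\varepsilon$ for a constant $C_2$.

Next take $r=r_+$. By Lemma 2(b), (11) and the bound just proved,
$$|\langle S(D)r_+\rangle_1|\le2aC_0S(1)\le C\varepsilon P_1(1).$$
Applying Lemma 2(a) and (11) to the remaining terms of (20) gives
$$\mu_j\langle g(x_{j-1})\rangle_1\le C\varepsilon,\qquad 5\le j\le n. \tag{21}$$
Now set $T=C_2\varepsilon$, so that $\mu\le T\le T_0$ for small $\varepsilon$. Lemma 2(c), (12) and (14) give
$$\langle g(x_{j-1})\rangle_1\ge C_2\varepsilon\;h_{j-4}\big(c_1a/(C_2\varepsilon)\big).$$
Together with (21), this proves (18). For $g(x)=x^p$, the iterate $h_m(Y)$ is a constant multiple of $Y^{p^m}$, which gives the last assertion.

**Proof of (b):** Let $\varepsilon<1$, $\theta=e^{-t/(2\varepsilon)}$ and $e=z-z_r$. Define
$$B_\ell=1\quad(\ell\le3),\qquad B_\ell=1+\varepsilon^{-\nu_\ell}\theta\quad(\ell\ge4).$$
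Then $B_{\ell-1}\le B_\ell$ and $B_{\ell-1}^p\le2^pB_\ell$. The quantities $w(0)$ and $z_r(t)$ are bounded independently of $\varepsilon$.

Let $M\ge1$ be a constant to be chosen later. Consider the maximal interval, starting at zero, on which the solution exists and
$$|e_1|<1,\qquad|e_2|<1,\qquad |e_3|<M,\qquad |e_j|<B_j\quad(j\ge4). \tag{22}$$
Indices above $n$ are ignored. Below, $C$ may depend on $M$, whereas $C_*$ does not.

*Step 1: bounds on the derivatives.* Assign the *level* $i+m$ to the signals $x_i^{(m)}$ and $w_i^{(m)}$. We claim that every signal of level $\ell\le n$ is bounded by $CB_\ell$. This holds for $\ell=1$. Assume it for all levels below $\ell$.

For $j\ge2$ and $j+m=\ell$, differentiating (6) gives
$$\mu_jw_j^{(m+1)}+w_j^{(m)}=w_{j-1}^{(m+1)}+\rho_{j,m}, \tag{23}$$
where
$$\rho_{j,m}=-D^m\big(f_{j-1}+k_{j-1}z_{j-1}+\gamma z_{j-2}\big).$$
The term $\rho_{j,m}$ involves only signals of level at most $\ell-1$. If $\ell\le4$, these are bounded, so $|\rho_{j,m}|\le C$. If $\ell\ge5$, it is a polynomial of degree at most $p$ in them, so $|\rho_{j,m}|\le CB_{\ell-1}^p\le CB_\ell$.

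The initial value $w_j^{(m)}(0)$ is bounded for $m=0$ and is zero for $m=1$. For $m\ge2$ we have $j\le\ell-2$, and (23) with $m-1$ in place of $m$ gives
$$|w_j^{(m)}(0)|\le CB_{\ell-1}(0)/\mu_j .$$
For $\ell=4$, this is at most $C/\varepsilon$. For $\ell\ge5$, it is at most $C\varepsilon^{-2\nu_{\ell-1}}\le C\varepsilon^{-\nu_\ell}$.

All derivatives of $w_1=r$ are bounded. Applying Lemma 1 to (23) for $j=2,\dots,\ell$ in turn therefore gives $|w_j^{(\ell-j)}|\le CB_\ell$.

By (22), $x_\ell=w_\ell+z_{r,\ell}+e_\ell$ obeys the same bound. Finally, for $i+m=\ell$ and $m\ge1$,
$$x_i^{(m)}=x_{i+1}^{(m-1)}+D^{m-1}f_i,$$
and the last term is estimated like $\rho_{j,m}$. Descending from $i=\ell-1$ to $i=1$ completes the induction.

*Step 2: the fourth level.* Suppose $n\ge4$. At level four the terms $\rho_{j,m}$ are bounded by $C$. The initial values are $\ddot w_2(0)=\dot\alpha_2(0)/\varepsilon$, $\dot w_3(0)=0$ and $w_4(0)$. Here $\dot\alpha_2(0)$ and $w_4(0)$ depend only on the initial data, and not on $M$ or $\varepsilon$. Three applications of Lemma 1 give
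$$|w_4|\le C+C_*\theta/\varepsilon .$$
For $n\le3$, put $C_*=0$.

*Step 3: closing the estimate.* By the choice of $\mu_j$, the vector $y$ in (8) satisfies
$$|y_1|,\,|y_2|,\,|y(0)|\le C\varepsilon,\qquad |y_3|\le C\varepsilon+C_*\theta,\qquad |y|\le C(\varepsilon+\theta).$$
Equation (8) gives
$$e(t)+y(t)=e^{At}y(0)-\int_0^te^{A(t-s)}Ay(s)\,ds .$$
Since $A$ is Hurwitz and $\int_0^\infty\theta\,dt=2\varepsilon$, the right side is bounded by $C\varepsilon$. Therefore
$$|e_1|,|e_2|\le C\varepsilon,\qquad|e_3|\le C_*+C\varepsilon,\qquad|e|\le C(\varepsilon+\theta).$$

Choose $M=C_*+1$, and then $\varepsilon_0$ small. Every inequality in (22) now holds with a margin of at least $1/2$. By Step 1, $(x,w)$ is bounded. The maximal interval is thus $[0,\infty)$, and (19) follows. $\diamond$

Rescaling $\varepsilon$ by a constant in (b) shows that the two parts match. For even $p$ and $n\ge5$, the worst-case bandwidth has exact order $\varepsilon^{-p^{\,n-4}}$. For $n\le4$, part (b) uses a common time constant, so the order five in Theorem 1 is the least possible for unit control coefficients.

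**Remark 2:** The lower bounds also hold for filters $q(\mu_jD)w_j=\alpha_j$ started at zero, where $q$ is a fixed nonconstant Hurwitz polynomial with $q(0)=1$. Such a polynomial has positive coefficients, so $q_j(s)=q(\mu_js)$ satisfies
$$q'(0)\mu_j\sigma\le q_j(\sigma)-1\le(q(1)-1)\mu_j\sigma\qquad\text{for }\mu_j\sigma\le1 .$$
The identity (10) is unchanged. The proofs of Theorems 1 and 2(a) then apply with $N=4n\deg q$ and with constants that depend on $q$, including the constant $3$ in $\kappa$. This covers second-order command filters. The error compensation of [3] does not help, because the compensated errors obey a homogeneous linear equation and vanish on solutions from rest.

**Remark 3:** The estimate (19) does not imply recovery of the backstepping trajectory. Take an integrator chain with $n\ge3$, started from rest with $r=r_+$. The tuning in Theorem 2(b) gives $x_1-r=O(\varepsilon)$ uniformly in time. Backstepping has $\ddot{\bar z}_1(0)=-a$, and hence a nonzero transient that is independent of $\varepsilon$.

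### B. DSC With Disturbance Observer

We return to the general plant (2), with $\gamma=1$ and a common time constant $\mu$. The only change to the controller is
$$u=\max\{-U,\ \min\{U,\ \alpha_{n+1}\}\}, \tag{24}$$
and the observer uses this applied input. Given $R_0>0$, let
$$\varrho=\sup_{|x|\le R_0}|\bar z(0,x)|,\qquad X(t)=\{x:|\bar z(t,x)|\le\varrho+1\}.$$
The sets $X(t)$ lie in one ball. Choose any
$$U\ge\sup\{|\bar u(t,x)|:t\ge0,\ x\in X(t)\}. \tag{25}$$
Only an upper bound for this finite supremum is needed. The controller evaluates no derivative of $f_i$, $b_i$ or $d_i$.

**Theorem 3:** Let Assumption 1 hold, let $\gamma=1$, and fix the gains, $R_0$, and $U$ satisfying (25). Put $k=\min_ik_i$. There are $C,\mu^*>0$ with the following property. For $\mu_2=\dots=\mu_n=\mu\le\mu^*$ and $|x(0)|\le R_0$, the solution under (5), (6) and the observer, with input (24), is defined and bounded on $[0,\infty)$. Moreover,
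$$|x(t)-x^b(t)|\le C\mu\big(1+e^{-kt}\log(1/\mu)\big),\qquad t\ge0, \tag{26}$$
where $x^b$ is the solution under the ideal law (3) with $x^b(0)=x(0)$. In particular, $\limsup_{t\to\infty}|x_1-r|\le C\mu$.

**Proof:** Since $A(x)+A(x)^{\mathsf T}=-2\operatorname{diag}(k_i)$, the ideal solution satisfies $|\bar z^b(t)|\le\varrho e^{-kt}$. We work on the maximal interval on which the DSC solution exists and $x(t)$ lies in the interior of $X(t)$.

On this interval $x$ is bounded, and $u$ is continuous with $|u|\le U$. Differentiating (2) shows that $x_i^{(m)}$ is continuous and bounded, independently of $\mu$, whenever $i+m\le n+1$. Put $\beta_j(t)=\bar\alpha_j(t,x(t))$. For $2\le j\le n$, this function depends only on $t,x_1,\dots,x_{j-1}$. Its derivatives are therefore bounded through order $n+2-j$.

Let $\eta_j=w_j-\beta_j$ and $\delta_j=\alpha_j-\beta_j$, with $\eta_1=0$. Subtracting (3) from (5), and using (6), gives
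$$\delta_{j+1}=\frac{k_j\eta_j+b_{j-1}\eta_{j-1}+\dot\eta_j+\tilde d_j}{b_j},\qquad \mu\dot\eta_j+\eta_j=\delta_j-\mu\dot\beta_j. \tag{27}$$

Call a signal *small* if it is bounded by $C(\mu+\mu^{-\lambda}e^{-t/(2\mu)})$ for some constants $C,\lambda$. Suppose that $\mu\dot v+v=F$, that $v(0)$ is bounded, and that $F,\dots,F^{(m)}$ are small. The equation bounds $v(0),\dots,v^{(m)}(0)$ successively by powers of $1/\mu$. Lemma 1, applied to the differentiated equation, then shows that $v,\dots,v^{(m)}$ are small.

By (7), every derivative of $\tilde d_i$ is small. We claim that $\eta_j^{(m)}$ is small for $j\le n$ and $j+m\le n+1$. This is trivial for $j=1$. If it holds for all indices below $j$, the first equation in (27) shows that $\delta_j$ has small derivatives through order $n+1-j$. So does $\mu\dot\beta_j$. The second equation in (27) then proves the claim for $j$.

It follows that $\delta_{n+1}=\alpha_{n+1}-\bar u$ is small. The saturation is $1$-Lipschitz and, by (25), leaves $\bar u$ unchanged. Thus $|u-\bar u|\le\min(2U,|\delta_{n+1}|)$. With $t_\mu=2(\lambda+1)\mu\log(1/\mu)$, where $\lambda$ is the exponent for $\delta_{n+1}$, we obtain
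$$|u-\bar u|\le C\mu+2U\,\mathbf 1_{[0,t_\mu]}(t). \tag{28}$$

Let $\Delta=\bar z(t,x(t))-\bar z^b(t)$, so that $\Delta(0)=0$. By (4),
$$\dot\Delta=A(x)\Delta+\big(A(x)-A(x^b)\big)\bar z^b+(0,\dots,0,\,b_n(u-\bar u))^{\mathsf T}.$$
Since $|x-x^b|\le C|\Delta|$, the upper right derivative of $|\Delta|$ is at most
$$(-k+Ce^{-kt})|\Delta|+C|u-\bar u| .$$
The term $Ce^{-kt}$ is integrable. Gronwall's inequality and (28) therefore give
$$|\Delta(t)|\le C\int_0^te^{-k(t-s)}|u-\bar u|\,ds\le C\mu\big(1+e^{-kt}\log(1/\mu)\big).$$

For small $\mu$ this is at most $1/2$, so $x(t)$ never reaches the boundary of $X(t)$. The controller states are bounded because $\eta_j$ and $\tilde d_i$ are small. The maximal interval is thus $[0,\infty)$, and (26) follows. The last assertion follows because $x_1^b-r\to0$. $\diamond$

**Parameter Selection:** Choose the gains for the desired backstepping response, then $U$ from (25), and finally $\mu$. Accuracy $\varepsilon$ in steady state takes bandwidth $O(1/\varepsilon)$. Accuracy $\varepsilon$ along the whole state trajectory takes $O(\varepsilon^{-1}\log(1/\varepsilon))$. The plant order affects the constants but not these rates.

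## V. Examples

The following examples are consequences of the theorems and do not rely on simulation. The gains are fixed throughout.

*Example 1:* Consider
$$\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=x_4^4+x_5,\quad\dot x_5=u,$$
started from rest with $r=a(1-\cos t)$, where $a>0$ is arbitrarily small. Backstepping gives exponential tracking. DSC escapes in finite time for every sufficiently small common time constant. The tuning $(\varepsilon,\varepsilon,\varepsilon,\varepsilon^4)$ restores tracking with error $O(\varepsilon)$. By Theorem 2(a), none of these four orders can be relaxed if $r_-$ must be tracked as well. For the quartic plants (9) of orders six and seven, the last time constant must be $O(\varepsilon^{16})$ and $O(\varepsilon^{64})$, respectively.

*Example 2:* The saturated and unsaturated laws can be compared on one task. Take (9) with $g(x)=x^p$, even $p\ge4$ and $\gamma=1$, and start from rest. Require that $r_-$ be tracked within $\varepsilon$, and require of $r_+$ only that it cause no finite escape.

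The first step in the proof of Theorem 2(a) gives $\mu\le C\varepsilon$. By (17), unsaturated DSC then needs bandwidth at least
$$c\,\varepsilon^{-(p^{n-4}-n+4)} .$$
The first $n$ derivatives of $r_-$ vanish at zero, so backstepping tracks it exactly. By Theorem 3, saturated DSC therefore performs the task with bandwidth $O(\varepsilon^{-1}\log(1/\varepsilon))$.

*Example 3:* For $g(x)=\cosh x-1$, we have $h(Y)\ge e^Y/5$ for large $Y$. By (18), the fifth-order plant needs bandwidth at least $c\,e^{c/\varepsilon}$. The plant of order $n$ needs a tower of $n-4$ exponentials. Theorem 3 applies to these plants without change.

## VI. Conclusion

With the standard initialization, DSC can trade the explosion of complexity for an explosion of bandwidth. For unit control coefficients, a small common filter parameter works through order four and can cause finite escape from order five on. For fixed gains and polynomial plants of even degree $p$ and order $n\ge5$, the worst-case bandwidth for accuracy $\varepsilon$ has exact order $\varepsilon^{-p^{\,n-4}}$. The cause is a filter transient that reaches the plant. Saturating the input keeps that transient inside the controller and gives semiglobal recovery of the backstepping trajectory with one filter parameter. The effects of measurement noise and sampling on the saturated law are not treated here.
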